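# An elementary proof of the universal overlap distributions for Gaussian transfer matrices and the large-$q$ random phase model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Christopoulos, Chan and De Luca found a one-parameter deformation of the Porter-Thomas law for the overlaps of a one-dimensional circuit of logarithmic depth. We give a short proof of their formulas, for open and periodic boundaries, in the two models where they derived them. The first is a product of independent Ginibre matrices, and the second is the random phase model with independent gates, with the limit of large local dimension taken first. We obtain convergence in law as well as convergence of all moments. The identification of the laws uses no group characters, Schur polynomials or eigenvalue densities. It rests on a random walk of principal minors, one variance estimate and one change of variables.

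## I. Introduction

The output probabilities of a deep chaotic circuit are expected to follow the Porter-Thomas (PT) law [1], which underlies the benchmarking of quantum processors [2]. Anticoncentration sets in much earlier, at a depth logarithmic in the system size [3], and it is natural to ask for the full distribution on that scale. Consider a circuit $W(t)$ of depth $t$ on $L$ sites of dimension $q$, a bitstring $\mathbf a$, and the overlap $w=q^L|\langle\mathbf a|W(t)|\mathbf 0\rangle|^2$. Christopoulos, Chan and De Luca [4] argued that the law of $w$ depends only on the boundary conditions, open (obc) or periodic (pbc), and on the ratio $x=L/L_{\rm Th}(t)$ of the size to the Thouless length. They derived this law for Ginibre transfer matrices and for the random phase model (RPM) [5].

In this paper, we treat both models with one elementary argument. Let $G_1,\dots,G_L$ be independent $M\times M$ matrices of independent standard complex Gaussians. Let $\Lambda$ be a positive definite diagonal matrix of unit trace, and set $K_j=\Lambda^{1/2}G_j$ and $\tau=\operatorname{tr}\Lambda^2$. The overlaps of the *Gaussian chain* are

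$$
w_{\rm obc}=|\ell^\dagger G_LK_{L-1}\cdots K_1r|^2,\qquad w_{\rm pbc}=|\operatorname{tr}K_L\cdots K_1|^2, \tag{1}
$$

with fixed unit vectors $\ell,r$. The Ginibre model of Ref. [4] is the case $\Lambda=\mathbb 1/M$, with $L$ counting coarse-grained blocks. Allowing a non-flat $\Lambda$, as in Ref. [6], will let us include the RPM, whose definition is recalled in Sec. III.

**Theorem.** *Let $0\le x<\infty$ and $L\ge3$. Consider either*

*(a) the Gaussian chain, with $\tau\to0$ and $L\tau\to x$; or*

*(b) the RPM with gates independent in space and time and fixed coupling $\epsilon>0$, where first $q\to\infty$, and then $t\to\infty$ with $Le^{-2\epsilon t}\to x$.*

*Then $w$ converges, in law and with all its moments, to $w_0g_x$. Here $w_0$ has the PT density $e^{-w_0}$ and is independent of $g_x$. For obc, $\log g_x$ is normal with mean $-x/2$ and variance $x$, so the limiting density is*

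$$
p_{\rm obc}(w;x)=\int_{\mathbb R}\frac{du}{\sqrt{2\pi}}\,e^{-u^2/2+x}\exp\!\big[-we^{u\sqrt x+3x/2}\big]. \tag{2}
$$

*For pbc, $g_x$ is the limit in law, as $n\to\infty$, of*

$$
\gamma_n=\frac1n\operatorname{tr}e^{\sqrt{xn}\,H+xD}, \tag{3}
$$

*and this limit exists. Here $H$ is an $n\times n$ GUE matrix with density $\propto e^{-n\operatorname{tr}H^2/2}$, and $D=\operatorname{diag}(D_1,\dots,D_n)$ with $D_j=\frac12-j$.*

Reference [4] reaches these formulas through moments. It diagonalises a replica transfer matrix by Fourier analysis on the symmetric group. It then computes the moments of Eq. (3) from the Brézin-Hikami density, using Schur polynomials, the Andréief identity and Hermite polynomials, and finds that the two agree. Replica calculations have since been extended to random matrix product states and to finite-size corrections [7,8]. Matching moments leaves a gap, because a log-normal law is not determined by its moments [9]. Multiplication by $w_0$ does not cure this, since the law of $w_0g$ determines that of $g$.

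We work with the random variables themselves. Integrating out one matrix produces $w_0$ and leaves a weighted average of $M$ exchangeable squared norms. This average is close to the mean of any $n$ of them, which is the origin of the limit in Eq. (3). For fixed $n$, the logarithms of the principal minors perform a random walk with drift $D$. The Jacobian of the exponential function then converts this walk into the matrix in Eq. (3).

Several ingredients have a history. The walk of minors goes back to Newman [10], and the log-normal limit of a single norm is known [11]. The passage from invariant matrix products to Hermitian matrices is Klyachko's idea [12]. Its forms in terms of corner eigenvalues and of triangular factorisations appear in Refs. [13,14]. The spectrum of a shifted GUE matrix is known to describe Brownian motion on $GL(n,\mathbb C)$ [15] and the largest singular values of long products [16]. Diffusion limits for finitely many columns of real Gaussian products are studied in Ref. [17]. Closest to our averaging step is Ref. [18], which uses consistency under taking corners to construct the large-$n$ limit of that Brownian motion, including its normalised trace. We assume none of these results.

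## II. Gaussian transfer matrices and universality

We prove part (a). Set $P=K_{L-1}\cdots K_1$ and $S=P^\dagger P$. The law of $S$ is invariant under unitary conjugation, because $G_1U$ has the law of $G_1$ for every unitary $U$. We may therefore take $r=e_1$. Given $P$, both amplitudes in Eq. (1) are linear in $G_L$, and hence are centred complex Gaussians. Reading off their variances gives, in law,

$$
w_{\rm obc}=w_0\,S_{11},\qquad w_{\rm pbc}=w_0\,g,\qquad g=\sum_a\Lambda_aS_{aa}, \tag{4}
$$

with $w_0$ independent of $S$.

**The walk of minors.** Fix $n$, noting that $M\ge1/\tau\to\infty$. Write $S_{[j]}$ for the upper-left $j\times j$ corner of a matrix $S$. For positive definite $S$, define

$$
d_j(S)=\log\det S_{[j]}-\log\det S_{[j-1]},\qquad j=1,\dots,n,
$$

where the empty determinant is $1$.

Factor the first $n$ columns of $K_s\cdots K_1$ as $QR$, with $Q^\dagger Q=\mathbb 1$ and $R$ upper triangular. Then $\xi=G_{s+1}Q$ is an $M\times n$ standard Gaussian matrix, independent of $G_1,\dots,G_s$. The next factor changes the Gram matrix of these columns from $R^\dagger R$ to $R^\dagger YR$, where $Y=\xi^\dagger\Lambda\xi$. Since $R$ is triangular,

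$$
d(R^\dagger YR)=d(R^\dagger R)+d(Y).
$$

Thus $d(S)$ is a sum of $L-1$ independent copies of $d(Y)$.

Write $Y=\mathbb 1+\eta$. The entries of $\eta$ are centred and satisfy $\mathbb E|\eta_{ij}|^2=\tau$, and the diagonal entries are independent. Expanding $\log\det=\operatorname{tr}\log$ gives

$$
d_j(Y)=\eta_{jj}-\tfrac12\eta_{jj}^2-\sum_{i<j}|\eta_{ij}|^2+O(\|\eta\|^3).
$$

To leading order, the step therefore has mean $\tau D_j$ and covariance $\tau\mathbb 1$. Precisely, for fixed $c_1>\dots>c_n>0$,

$$
\mathbb E\,e^{c\cdot d(Y)}=1+\tau\sum_j\big(\tfrac12c_j^2+c_jD_j\big)+O(\tau^{3/2}). \tag{5}
$$

The routine bound on the remainder is in Appendix A. Raising Eq. (5) to the power $L-1$ gives

$$
\mathbb E\,e^{c\cdot d(S)}\longrightarrow\exp\Big(\frac x2\sum_j\big[(c_j+D_j)^2-D_j^2\big]\Big). \tag{6}
$$

For $n=1$ this reads $\mathbb E S_{11}^c\to e^{xc(c-1)/2}$ for all $c>0$. Convergence of Laplace transforms on an open set implies convergence in law (Appendix A), so $\log S_{11}$ tends to a normal variable of mean $-x/2$ and variance $x$. Averaging the conditional density $g_x^{-1}e^{-w/g_x}$, and shifting the Gaussian variable by $\sqrt x$, gives Eq. (2). This settles the open chain.

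**From $M$ columns to $n$.** For pbc, compare $g$ with $g_n=n^{-1}\operatorname{tr}S_{[n]}$. We have $g-g_n=\sum_av_aS_{aa}$, where $v_a=\Lambda_a-n^{-1}\mathbf 1_{a\le n}$. These coefficients sum to zero, and the $S_{aa}$ are exchangeable and nonnegative. Since $\mathbb ES_{11}^2=(1+\tau)^{L-1}$,

$$
\mathbb E(g-g_n)^2=\big(\mathbb ES_{11}^2-\mathbb ES_{11}S_{22}\big)\sum_av_a^2\le e^{L\tau}\Big(\tau+\frac1n\Big). \tag{7}
$$

It is therefore enough to find the limit of $g_n$ at fixed $n$.

**From minors to the GUE.** We use one classical fact [19], proved in Appendix B. If a Hermitian matrix with distinct eigenvalues is conjugated by a Haar unitary, the eigenvalues of its successive corners are *uniformly* distributed over all interlacing arrays with the given top row.

Let $\lambda$ be the diagonal matrix of the ordered logarithms of the eigenvalues of $S_{[n]}$. They are almost surely finite and distinct, since the determinant and the discriminant are nonzero polynomials in the underlying real Gaussians. Given $\lambda$, the matrix $S_{[n]}$ is a Haar rotation of $e^\lambda$. Consider the logarithms $\mu^{(j)}_i$ of the eigenvalues of $S_{[j]}$, for $j<n$. They form an interlacing array with top row $\lambda$. By uniformity and the Jacobian of the exponential function, their density is proportional to

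$$
\exp\sum_{j<n}\sum_{i\le j}\mu_i^{(j)}. \tag{8}
$$

Now define a Hermitian matrix $X=V\lambda V^\dagger$, where, given $\lambda$, the unitary $V$ has density proportional to $e^{\operatorname{tr}DX}$ with respect to Haar measure. We have

$$
\operatorname{tr}DX=\sum_{j<n}\operatorname{tr}X_{[j]}-\big(n-\tfrac12\big)\operatorname{tr}\lambda ,
$$

so the eigenvalues of the corners of $X$ also have the density (8). The row sums of the array are $\log\det S_{[j]}$ in one case and $\operatorname{tr}X_{[j]}$ in the other. Hence

$$
(X_{11},\dots,X_{nn})\overset{\rm law}=d(S),\qquad\text{while}\qquad \tfrac1n\operatorname{tr}e^X=g_n. \tag{9}
$$

The diagonal of $X$ determines its whole law. Indeed, the factor $e^{-\operatorname{tr}DX}$ restores Haar measure, so for Hermitian $B$ the average $\mathbb E\,e^{\operatorname{tr}(B-D)X}$ depends only on the eigenvalues of $B$. Suppose these are $c_j+D_j$ with $c_1>\dots>c_n>0$. Replacing $B$ by its diagonal form and using Eqs. (9) and (6), we find

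$$
\mathbb E\,e^{\operatorname{tr}(B-D)X}=\mathbb E\,e^{c\cdot d(S)}\longrightarrow e^{\frac x2\operatorname{tr}(B^2-D^2)}=\mathbb E\,e^{\operatorname{tr}(B-D)(\sqrt{xn}\,H+xD)}. \tag{10}
$$

The last equality is the Gaussian integral $\mathbb E\,e^{\operatorname{tr}CH}=e^{\operatorname{tr}C^2/2n}$. The allowed $B$ form a nonempty open set of Hermitian matrices. Therefore $X$ converges in law to $\sqrt{xn}\,H+xD$, and $g_n$ converges in law to $\gamma_n$.

Finally, $\mathbb Eg=1$, so the laws of $g$ are tight. Let $g_*$ be any subsequential limit. By Eq. (7), every bounded 1-Lipschitz function $f$ satisfies

$$
|\mathbb Ef(g_*)-\mathbb Ef(\gamma_n)|\le\sqrt{e^x/n}\qquad\text{for all }n. \tag{11}
$$

Thus $\gamma_n$ converges in law to $g_*$. In particular, the law of $g_*$ does not depend on the subsequence, and $g$ converges to it. This proves Eq. (3).

**Moments.** By convexity, $\mathbb Eg^k\le\mathbb ES_{11}^k$, which is bounded for every $k$ by Eq. (6). All powers of $w$ are therefore uniformly integrable, so all moments converge to those of $w_0g_x$. This completes the proof of (a).

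Although we have not needed their values, the moments are those of Ref. [4]:

$$
\mathbb Ew^k_{\rm obc}\to k!\,e^{xk(k-1)/2},\qquad \mathbb Ew^k_{\rm pbc}\to\operatorname{tr}e^{xA}=\sum_{\rho\vdash k}\dim(\rho)^2e^{x\nu(\rho)}.
$$

The first limit follows from Eq. (6). For the second, as in Ref. [4], Wick's theorem gives $\mathbb Ew^k_{\rm pbc}=\operatorname{tr}T^L$. Here $T_{\sigma\sigma'}$, for permutations $\sigma,\sigma'$ of $k$ objects, has a factor $\operatorname{tr}\Lambda^h\le\tau^{h/2}$ for each cycle of $\sigma^{-1}\sigma'$ of length $h\ge2$. So $T=\mathbb 1+\tau A+O(\tau^{3/2})$, where $A$ is the sum of all transpositions in the regular representation. By Frobenius' formula [20], its eigenvalues are $\nu(\rho)=\frac12\sum_i[\rho_i^2-(\rho^{\rm t}_i)^2]$ with multiplicities $\dim(\rho)^2$, where $\rho^{\rm t}$ is the transposed partition.

## III. Random phase model

The RPM circuit consists of $t+1$ layers of single-site Haar unitaries $u_j^{(0)},\dots,u_j^{(t)}$, separated by $t$ diagonal layers. In the $s$th diagonal layer, the bond $(j,j+1)$ applies the phase $\exp[i\varphi^{(j,s)}_{ab}]$ when its sites are in the states $a,b$. The $\varphi$'s are centred real Gaussians of variance $\epsilon$, and all variables are independent. We show that, at $q=\infty$, this model is a limit of Gaussian chains.

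Insert a basis at each diagonal layer, so that each site has a history $\alpha\in\{0,\dots,q-1\}^t$. Then $w=|\mathcal A|^2$, with

$$
\mathcal A=\sum_{\alpha^1,\dots,\alpha^L}\ \prod_{\rm sites}\psi_j(\alpha^j)\prod_{\rm bonds}\Phi_j(\alpha^j,\alpha^{j+1}),
$$

$$
\psi_j(\alpha)=\sqrt q\,(u_j^{(t)})_{a_j\alpha_t}\cdots(u_j^{(1)})_{\alpha_2\alpha_1}(u_j^{(0)})_{\alpha_10},\qquad \Phi_j(\alpha,\beta)=\prod_{s=1}^te^{i\varphi^{(j,s)}_{\alpha_s\beta_s}}.
$$

Set $\kappa=e^{-\epsilon t}$ and separate the mean of each bond factor by writing $\Phi_j=\sqrt\kappa+\sqrt{1-\kappa}\,\chi_j$. The entries of $\chi_j$ are centred, have $\mathbb E|\chi_j|^2=1$, and are bounded uniformly in $q$. Choosing the constant term on a bond cuts the system there, so

$$
\mathcal A=\sum_{\mathcal C}\kappa^{|\mathcal C|/2}(1-\kappa)^{|\mathcal C^c|/2}\prod_IZ_I. \tag{12}
$$

Here $\mathcal C$ runs over sets of bonds, and $I$ runs over the *segments*, or connected subgraphs, that remain when $\mathcal C$ is deleted. The variable $Z_I$ is the sum over histories of the product of the $\psi$'s on the sites of $I$ and the $\chi$'s on its bonds.

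Now take the Gaussian chain with $M=m+1$, $\ell=r=e_1$ and

$$
\Lambda^{1/2}=\sqrt\kappa\,e_1e_1^\dagger+\sqrt{1-\kappa}\,\frac{\Pi}{\sqrt m},\qquad\Pi=\mathbb 1-e_1e_1^\dagger .
$$

Its amplitude has exactly the expansion (12). In this case $Z_I$ is the product of the $G_j$ along $I$, with $\Pi/\sqrt m$ on each bond of $I$. The product is closed by $e_1$ at both ends, or by a trace if $I$ is the uncut ring.

Fix $L$ and $t$. Appendix C shows that, as $q\to\infty$ or $m\to\infty$ respectively, the joint moments of the $Z_I$ tend to those of independent standard complex Gaussians. Gaussian laws are determined by their moments, so the $Z_I$ converge jointly in law. As Eq. (12) is a fixed polynomial, the overlaps of the two models converge, in law and with all moments, to the same variable $w_{L,t}$.

For each $(L,t)$ along the scaling sequence, choose $m\ge tL$ so large that the overlap of the chain is within $1/t$ of $w_{L,t}$, both in Lévy distance and in each of its first $t$ moments. These chains have

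$$
\tau=\kappa^2+\frac{(1-\kappa)^2}m\to0,\qquad L\tau=Le^{-2\epsilon t}+O(1/t)\to x .
$$

Part (a) applies to them, and part (b) follows.

## IV. Generalisation and discussion

The proof gives a meaning to the auxiliary size $n$ in Eq. (3): it is the number of columns of the transfer matrix product that are sampled. An open chain probes one column, and $\gamma_1$ is indeed the log-normal variable of Eq. (2). A ring averages over a diverging number of columns. Equation (11) bounds the error made by sampling Eq. (3) at finite $n$.

The bond spectrum enters the limit only through $L_{\rm Th}=1/\operatorname{tr}\Lambda^2$, the exponential of its second Rényi entropy. This explains why the two models agree although their spectra are very different. The Ginibre spectrum is flat, whereas that of the RPM has one eigenvalue $e^{-\epsilon t}$ and a large number of vanishingly small ones.

Reference [4] also argues, on physical and numerical grounds, that the same laws describe generic circuits at finite $q$, Floquet circuits and higher dimensions. We do not prove those extensions. Our statements concern the law of an overlap over the ensemble, and we do not address its self-averaging within one circuit.

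## Appendix A: Two elementary estimates

*The remainder in Eq. (5).* With $c_{n+1}=0$, we have $e^{c\cdot d(Y)}=\prod_j(\det Y_{[j]})^{c_j-c_{j+1}}$, and all exponents are positive. This function is smooth near $Y=\mathbb 1$ and polynomially bounded on the positive cone. It thus differs from its quadratic Taylor polynomial by at most $C(\|\eta\|^3+\|\eta\|^h)$ everywhere on the cone, with $C$ and $h\ge3$ depending only on $c$.

Each entry of $\eta$ is a sum $\sum_a\Lambda_a\zeta_a$ of independent centred variables, where the $\zeta_a$ have a fixed law with all moments finite. In an even moment of this sum, only terms in which every index is repeated survive. Since $\sum_a\Lambda_a^s\le\tau^{s/2}$ for $s\ge2$, we get $\mathbb E\|\eta\|^s=O(\tau^{s/2})$ for even $s$, and then for all $s>0$ by Hölder's inequality. The mean remainder is therefore $O(\tau^{3/2})$.

*Laplace transforms.* Suppose that random vectors satisfy $\mathbb Ee^{u\cdot X_s}\to\mathbb Ee^{u\cdot X}<\infty$ for all $u$ in a nonempty open set. Pick $u_0$ in this set, reweight each law by $e^{u_0\cdot y}$, and normalise. The new moment generating functions converge near the origin, so the reweighted laws converge weakly by the usual continuity theorem [21]. Undoing the weight gives $\mathbb Ef(X_s)\to\mathbb Ef(X)$ for every continuous $f$ of compact support. Since the limit is a probability law, $X_s\to X$ in law.

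## Appendix B: Corners of a Haar-rotated matrix

Let $N=U\operatorname{diag}(y)U^\dagger$, with $y_1>\dots>y_n$ and $U$ Haar distributed. The weights $\theta_i=|U_{ni}|^2$ are uniform on the simplex. Cramer's rule for $[(z-N)^{-1}]_{nn}$ gives

$$
\det(z-N_{[n-1]})=\sum_i\theta_i\prod_{l\ne i}(z-y_l).
$$

By Lagrange interpolation, this is an affine bijection from the hyperplane $\sum_i\theta_i=1$ to the monic polynomials of degree $n-1$. All $\theta_i$ are positive exactly when the polynomial has the appropriate alternating signs at the $y_i$, that is, when its roots satisfy $y_{i+1}<y'_i<y_i$.

The coefficients are thus uniformly distributed. Passing from coefficients to roots introduces the Jacobian $\Delta(y')=\prod_{i<l}(y'_i-y'_l)$. Integrating this Vandermonde determinant row by row over the interlacing region gives $\Delta(y)/(n-1)!$, so the density of $y'$ is $(n-1)!\,\Delta(y')/\Delta(y)$. Given $y'$, the corner is again Haar rotated, and the step can be repeated. In the product of the successive densities, all intermediate Vandermonde factors cancel and leave a constant.

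## Appendix C: Gaussian limit of the segments

Consider a monomial in the $Z_I$ and $\overline{Z_I}$, and call these factors kets and bras. If some site is covered by unequal numbers of kets and bras, the average vanishes by phase invariance, as does the corresponding Gaussian moment.

Otherwise, consider all choices of a pairing, at each site, between the kets and bras covering that site. Call a choice *consistent* if every factor containing a bond has the same partner at both ends of it, and this partner also contains the bond. Since segments are connected, the consistent choices are exactly the ways of matching each $Z_I$ with a $\overline{Z_I}$ of the same segment. Their number is the Gaussian moment. It remains to show that the average tends to this number.

*Gaussian chain.* Wick's theorem gives a sum over the pairings just described. On a given bond, the factors containing it carry an index in the range of $\Pi$, and the others carry the orthogonal vector $e_1$. A term therefore vanishes unless the former are paired among themselves at both ends. The normalised index sum on the bond then equals $1$ if the two pairings agree on these factors, and is at most $1/m$ otherwise. Only consistent choices survive as $m\to\infty$, each with weight $1$.

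*RPM.* The average of $k$ entries of a Haar unitary and $k$ conjugate entries is a sum over a pairing $\sigma$ of row indices and a pairing $\sigma'$ of column indices, with weights $q^{-k}[\delta_{\sigma\sigma'}+O(1/q)]$ [22]. A site covered by $k$ kets thus carries a factor $q^{k}q^{-k(t+1)}=q^{-kt}$. At each of its $t$ times, the history indices are constrained by two pairings. They take $q^k$ values if these pairings agree, and at most $q^{k-1}$ values otherwise.

Since the $\chi$'s are bounded, up to $O(1/q)$ only terms with a single pairing at each site remain. In such a term the histories of the kets are independent and uniform, and each bra copies the history of its partner at that site.

With probability $1-O(1/q)$, distinct kets have different indices at every site and time. On this event, a ket and a bra that contain a bond, and are paired at both its ends, contribute $\mathbb E|\chi|^2=1$. Any other factor $\chi$ or $\bar\chi$ shares no phase with the remaining ones and averages to zero. The average over phases is therefore $1$ for consistent choices and $0$ for all others, as required.
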